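\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{bm}

\newcommand{\col}{\operatorname{col}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LP}{\mathsf{L}}
\newcommand{\HP}{\mathsf{H}}
\newtheorem{assmp}{\bf Assumption}
\newtheorem{rem}{\bf Remark}
\newtheorem{lem}{\bf Lemma}
\newtheorem{thm}{\bf Theorem}
\newtheorem{prop}{\bf Proposition}
\allowdisplaybreaks

\begin{document}
\title{Distributed Nash Equilibrium Seeking without Message Exchange for Uncertain Nonlinear Systems subject to Bounded Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers Nash equilibrium seeking in strongly monotone Lipschitz games over jointly strongly connected switching networks. The players are uncertain high-order nonlinear systems with bounded disturbances of unknown size. In existing solutions, neighbors exchange estimates of the whole strategy vector. We show that no exchange is needed. Besides its own state, each player measures one scalar, an unknown smooth function of the actions that is sensitive to its current neighbors and obeys polynomial bounds. Our control law drives the actions to the Nash equilibrium exponentially with bounded inputs, and uses no constant of the game or of the switching graph. The measurement may carry persistent noise of unknown size, provided its derivatives up to the largest order $r$ of the players are bounded and the $r$th is H\"older continuous with a known exponent. For players of equal order, the H\"older condition cannot be dropped. The law relies on exponentially growing gains and frequencies, generated by local clocks with a common rate.
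\end{abstract}

\begin{IEEEkeywords}
Nash equilibrium seeking, jointly strongly connected switching graphs, nonlinear systems, implicit communication, adaptive control.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{n} distributed Nash equilibrium seeking, the cost of a player may depend on the actions of all players, although it receives information only from its neighbors. The usual remedy is to let every player estimate the whole strategy vector and send the estimate to its neighbors. Such designs were developed for static networks in \cite{Ye2017,Gadjov2019}, and for jointly strongly connected switching networks in \cite{He2023,He2024}. On the latter networks, Huang \cite[Theorem 4]{Huang24} obtained asymptotic convergence for high-order players with linearly parameterized nonlinearities and bounded disturbances of unknown size. Uncertain Euler--Lagrange players were treated in \cite{Liu2024}. The law of \cite{Huang24} needs a step size below a threshold that depends on the game and on the network. Adaptive gains remove such a threshold in \cite{YeHu21} for undirected graphs that are connected at all times, and unknown control directions were handled in \cite{YeXu20}.

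All of these laws transmit internal controller variables. In \cite{Huang24}, for example, an edge is defined by the ability to observe the physical state of another player, but the law also reads that player's estimates. Two known approaches avoid messages by assuming richer measurements. In extremum seeking \cite{Frihauf2012}, each player measures its own cost at the true strategy vector. In the recent work \cite{Wen2026}, each player senses the actions of all other players and knows its own dynamics. Neither covers a player whose cost depends on an action that does not affect its measurement.

In this paper, we solve the problem of \cite{Huang24} without messages. The assumptions on the game and on the graph are the same, and each player still measures its own state. Theorem \ref{thm:main} improves \cite[Theorem 4]{Huang24} in three ways.
\begin{enumerate}
\item The only information that a player receives about the others is one scalar measurement. It is produced by an unknown, possibly nonlinear sensor, and may carry sufficiently smooth noise of unknown size (Assumptions \ref{as:sensor} and \ref{as:noise}). The player is not told who its neighbors are, who observes it, or when the graph switches.
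\item No gain is tuned to the game or to the graph, and the convergence is exponential.
\item The nonlinearities need no parameterization and may couple the players. The input matrices may be unknown, provided they are sign definite. The inputs are continuous.
\end{enumerate}
The first item is the main contribution. Theorem \ref{thm:noise} shows that, for players of equal order, the smoothness required of the noise is sharp on the H\"older scale. Unlike the law of \cite{Huang24}, ours has gains and frequencies that grow with time, and needs clocks that run at a common rate. Proposition \ref{prop:ti} shows that continuous time-invariant laws with bounded solutions cannot solve the problem without messages.

Several ingredients are borrowed. Signaling through control actions goes back to \cite{Wits1968}, and robots that communicate by moving were studied in \cite{Dieu2009}. Decaying probes and chirps appear in extremum seeking \cite{Yilmaz2025}, and pilot tones and energy detection are standard in communication engineering. The separation into an estimator and a tracking loop follows \cite{Huang24}. Our tracking loop, which accounts for the third item, is a known funnel controller \cite{IRS2002,Lee2019,BIR2021}. What is added here is a modulation that remains decodable through unknown switching sensors while its amplitude vanishes, a local step size rule that preserves exponential convergence, and the two impossibility results.

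Section II describes the game, the players and the measurements. Section III gives the control law, its analysis, and the impossibility results.

\textbf{Notation} We write $\|\cdot\|$ for the Euclidean norm, $\col(\cdot)$ for stacking, and $[v]_q$ for the $q$th coordinate of $v$. The map $\Pi_R$ clips every coordinate to $[-R,R]$. It is the Euclidean projection onto a cube, hence nonexpansive. The space $W^{r,\infty}$ consists of the functions on $[0,\infty)$ whose derivatives of orders $0,\dots,r-1$ are bounded and Lipschitz. The switching signal $\sigma(t)$ takes values in a finite set $\mathcal P$ and is constant on each $[t_k,t_{k+1})$, where $t_0=0$ and $t_{k+1}-t_k\ge\tau_0>0$. We call these the switching intervals; $\sigma$ need not change at every $t_k$. Solutions are understood in the sense of Carath\'eodory, and differential inequalities hold almost everywhere. In proofs, $C$ and $c$ are positive constants that may change from line to line. They may depend on the solution but not on time.

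\section{Preliminaries}

\subsection{Non-cooperative Games}

Let $\mathcal V=\{1,\dots,N\}$ with $N\ge2$. Player $i$ has an action $x_i\in\R^{n_i}$ and a cost $f_i(\bm x)$, where $\bm x=\col(x_1,\dots,x_N)\in\R^n$. Let $I_i\subset\{1,\dots,n\}$ index the coordinates of $x_i$ in $\bm x$. At a Nash equilibrium, no player can lower its cost by changing only its own action. Let $\nabla_if_i=\partial f_i/\partial x_i$ and $F=\col(\nabla_1f_1,\dots,\nabla_Nf_N)$. We keep the two assumptions on the game made in \cite{Huang24}.

\begin{assmp}\label{as:mono}
Each $f_i$ is convex and continuously differentiable in $x_i$. For some $\mu>0$ and all $\bm x,\bm x'\in\R^n$,
\[
(\bm x-\bm x')^T(F(\bm x)-F(\bm x'))\ge\mu\|\bm x-\bm x'\|^2 .
\]
\end{assmp}

\begin{assmp}\label{as:lip}
$F$ is globally Lipschitz.
\end{assmp}

Under these assumptions, $F$ has exactly one zero $\bm x^*$, and it is the unique Nash equilibrium \cite{Facchinei2003}.

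\subsection{Games with Uncertain Nonlinear Dynamics}

The actions obey
\begin{equation}\label{plant}
x_i^{(r_i)}=h_i(\bm\xi,t)+G_i(\bm\xi,t)u_i+d_i(t),\quad i\in\mathcal V,
\end{equation}
where $r_i\ge1$, $u_i\in\R^{n_i}$, $\xi_i=\col(x_i,\dots,x_i^{(r_i-1)})$ and $\bm\xi=\col(\xi_1,\dots,\xi_N)$. Let $r=\max_ir_i$. The functions $h_i$, $G_i$ and $d_i$ are unknown.

\begin{assmp}\label{as:plant}
Each $d_i$ is measurable and bounded. The functions $h_i$ and $G_i$ are measurable in $t$. On every compact set of $\bm\xi$, they are bounded and Lipschitz in $\bm\xi$, uniformly in $t$. There is an unknown sign $s_i\in\{-1,1\}$ such that, on every such set, $s_iv^TG_i(\bm\xi,t)v\ge c\|v\|^2$ for some $c>0$ and all $v$ and $t$.
\end{assmp}

\subsection{The Sensing Network}

Player $i$ measures $\xi_i$ and the scalar
\begin{equation}\label{sensor}
y_i(t)=\Psi_i^{\sigma(t)}(\bm x(t))+w_i(t),
\end{equation}
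and receives nothing else. The sensor maps $\Psi_i^\sigma:\R^n\to\R$, the noise $w_i$ and the signal $\sigma(t)$ are unknown. Each mode $\sigma\in\mathcal P$ has a directed graph $\mathcal G_\sigma=(\mathcal V,\mathcal E_\sigma)$ without self-loops. An edge $(j,i)$ means that the sensor of player $i$ responds to the action of player $j$.

\begin{assmp}\label{as:graph}
There are $\nu>0$ and indices $k_1<k_2<\cdots$ such that each interval $[t_{k_l},t_{k_{l+1}})$ is shorter than $\nu$, and the union of the graphs $\mathcal G_{\sigma(t)}$ over it is strongly connected.
\end{assmp}

We call these intervals the connectivity intervals.

\begin{assmp}\label{as:sensor}
Each $\Psi_i^\sigma$ is of class $C^{r+1}$, and its derivatives of orders $0,\dots,r+1$ are bounded by a polynomial in $\|\bm x\|$. There are $c,k_0>0$ such that, whenever $(j,i)\in\mathcal E_\sigma$,
\[
\|\partial\Psi_i^\sigma(\bm x)/\partial x_j\|\ge c(1+\|\bm x\|)^{-k_0},\quad\forall\bm x\in\R^n .
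\]
\end{assmp}

\begin{assmp}\label{as:noise}
There are a known $\vartheta\in(0,1]$ and an unknown $W$ such that, on every switching interval, each $w_i$ is of class $C^r$, $|w_i^{(m)}|\le W$ for $0\le m\le r$, and $|w_i^{(r)}(t)-w_i^{(r)}(s)|\le W|t-s|^\vartheta$.
\end{assmp}

\begin{rem}\label{rem:special}
The plants of \cite{Huang24} have $G_i=I$ and $h_i=-g_i(\xi_i,t)\theta_i$ with $g_i$ known, and they satisfy Assumption \ref{as:plant}. A player that observes its neighbors, as in \cite{Huang24}, can form $y_i=\sum_ja_{ij}(t)[x_j]_1$, where $a_{ij}$ are the edge weights. Assumptions \ref{as:sensor} and \ref{as:noise} then hold with $w_i=0$, so they do not restrict that setting. Other admissible sensors are $\sum_ja_{ij}(t)(x_j-x_i)$ for scalar actions with unknown weights, and the arctangent of such a sum. Admissible noises include an unknown bias plus finitely many unknown sinusoids.
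\end{rem}

\section{Main Result}

Each player adds to its action a small oscillation whose amplitudes encode its estimate of the strategy vector. The amplitudes decay, so the actions can converge. The frequencies grow, so a receiver can eventually separate the oscillation from the slow motion of the players and from the noise, however short the dwell time is.

\subsection{The Control Law}

The players agree on any $\lambda>0$ and set
\begin{equation}\label{const}
J=n(2n+1),\quad B=\frac{2rJ+2}{\vartheta},\quad a=r(B+2J)+1 .
\end{equation}
Thus $B(r+\vartheta)=a+1$. They also agree on an enumeration $b_{qm}$, with $1\le q\le n$ and $-n\le m\le n$, of the $J$ numbers $B+2,B+4,\dots,B+2J$. Player $i$ has a clock
\[
\rho_i(t)=\rho_i(0)\mathrm e^{\lambda t},\qquad R_i(t)=1+\ln\rho_i(t).
\]
The values $\rho_i(0)\ge1$ are arbitrary, so the clocks need not be synchronized. The law has four parts.

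\emph{1) Estimator.} Player $i$ keeps an estimate $\bm z_i=\col(z_{i1},\dots,z_{iN})\in\R^n$. With $\varphi_i=\nabla_if_i(\bm z_i)$, let
\begin{subequations}\label{est}
\begin{align}
\dot z_{ii}&=-z_{ii}+\Pi_{R_i}(z_{ii}-\varphi_i/\kappa_i),\label{est1}\\
\dot z_{il}&=\sum_{j\ne i}\alpha_{ij}(\hat z_{ijl}-z_{il}),\quad l\ne i,\label{est2}\\
\dot\eta_i&=-\eta_i+\|\varphi_i\|^2,\label{est3}\\
\dot\kappa_i&=\kappa_i^{-1}\min\{1,\rho_i^{1/\kappa_i^2}\eta_i\},\label{est4}
\end{align}
\end{subequations}
where $\eta_i(0)\ge0$ and $\kappa_i(0)\ge1$. The weights $\alpha_{ij}\in[0,1]$ and the vectors $\hat{\bm z}_{ij}=\col(\hat z_{ij1},\dots,\hat z_{ijN})$ are computed from $y_i$ in \eqref{dec} below.

\emph{2) Modulator.} The estimate is smoothed by
\begin{equation}\label{chain}
\dot{\bm z}_i^k=\bm z_i^{k-1}-\bm z_i^k,\quad k=1,\dots,r+1,
\end{equation}
where $\bm z_i^0=\bm z_i$. Write $\bar{\bm z}_i=\bm z_i^{r+1}$, with blocks $\bar z_{il}$. Define
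\[
M_{i0}=1,\qquad M_{i,\pm m}=[\bar{\bm z}_i]_m\pm1,\quad m=1,\dots,n .
\]
The probe $\bm\pi=\col(\pi_1,\dots,\pi_N)$ is given by
\begin{equation}\label{probe}
[\bm\pi]_q=\rho_i^{-a}\sum_{m=-n}^nM_{im}\cos\big(\rho_i^{b_{qm}}\big),\quad q\in I_i .
\end{equation}

\emph{3) Tracking loop.} Let $e_i=x_i-\bar z_{ii}-\pi_i$ and
\begin{subequations}\label{track}
\begin{align}
\gamma_i&=\Big(\frac{d}{dt}+\lambda(a+2)\Big)^{r_i-1}e_i,\quad
\zeta_i=\frac{\rho_i^{a+1}\gamma_i}{\Theta_i},\label{track1}\\
u_i&=K_i\sin(K_i)\,\zeta_i,\quad K_i=\frac1{1-\|\zeta_i\|^2}.\label{track2}
\end{align}
\end{subequations}
Here $\Theta_i=1+\rho_i(0)^{a+1}\|\gamma_i(0)\|$, so $\|\zeta_i(0)\|<1$. No signal has to be differentiated, since $\gamma_i$ is a known smooth function of $\xi_i$, $\rho_i$ and the $\bm z_i^k$.

\emph{4) Demodulator.} For player $i$ and $b\ge2$, define a low-pass and a high-pass filter by
\[
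\dot\chi=\rho_i^b(v-\chi),\qquad \LP_bv=\chi,\qquad \HP_bv=v-\chi .
\]
Each occurrence of a filter has its own state, with an arbitrary initial value. For $j\ne i$, $q\in I_j$ and $-n\le m\le n$, let
\begin{subequations}\label{dem}
\begin{align}
v_{iqm}&=\LP_{b_{qm}+1}\HP_{b_{qm}-1}\HP_B^{r+1}y_i,\label{dem1}\\
E_{ijm}&=\LP_2\Big(2\sum_{q\in I_j}v_{iqm}^2\Big).\label{dem2}
\end{align}
\end{subequations}
With the threshold $\underline E_i=\rho_i^{-2a-1/2}$ and $m=1,\dots,n$, set
\begin{subequations}\label{dec}
\begin{align}
\alpha_{ij}&=\min\{1,\max\{0,E_{ij0}/\underline E_i-1\}\},\label{dec1}\\
[\hat{\bm z}_{ij}]_m&=\Pi_{R_i^2}\Big(\frac{E_{ijm}-E_{ij,-m}}{4\max\{E_{ij0},\underline E_i\}}\Big).\label{dec2}
\end{align}
\end{subequations}

In Lemmas \ref{lem:exist} to \ref{lem:cons}, Assumptions \ref{as:mono} to \ref{as:noise} are in force and an initial condition is fixed. We write $\rho(t)=\mathrm e^{\lambda t}$, so that every ratio $\rho_i/\rho$ is constant.

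\subsection{Existence of the Solution and Tracking}

The first lemma holds whether or not the decoded values are correct. Let $Z(t)=1+\max_{i,k}\|\bm z_i^k(t)\|$.

\begin{lem}\label{lem:exist}
The closed-loop system has a unique solution on $[0,\infty)$ with $\|\zeta_i\|<1$. It satisfies $Z(t)\le C(1+t)^2$ and
\begin{align}
\|e_i^{(m)}\|&\le C\rho^{-a-1}, && 0\le m<r_i,\label{ebound}\\
\|\pi_i^{(m)}\|&\le CZ\rho^{-a+m(B+2J)}\le CZ\rho^{-1}, && 0\le m\le r .\label{pibound}
\end{align}
If $Z$ is bounded, then so are $\bm\xi$, $K_i$ and $u_i$.
\end{lem}

\begin{proof}
Where $\|\zeta_i\|<1$ and $\kappa_i>0$ for all $i$, the right-hand side is measurable in $t$, locally bounded, and locally Lipschitz in the state. Let $[0,T)$ be the interval of the unique maximal solution. On it, $\eta_i\ge0$, $\kappa_i$ is nondecreasing, and
\begin{equation}\label{kgrow}
1\le\kappa_i(t)^2\le\kappa_i(0)^2+2t .
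\end{equation}
Since $R_i$ is increasing, \eqref{est1} gives
\begin{equation}\label{cube}
|[z_{ii}(t)]_q|\le\max\{\|z_{ii}(0)\|,R_i(t)\}
\end{equation}
for every coordinate $q$. The same argument applies to \eqref{est2} with $R_i^2$ in place of $R_i$. By \eqref{chain}, $Z\le C(1+t)^2$.

The derivatives of $\bar{\bm z}_i$ up to order $r+1$ are fixed linear combinations of the $\bm z_i^k$. Differentiating \eqref{probe} therefore gives \eqref{pibound}. Next, $\|\gamma_i\|\le\Theta_i\rho^{-a-1}$, and \eqref{track1} is a linear equation for $e_i$ with all characteristic roots at $-\lambda(a+2)$. This gives \eqref{ebound}.

Suppose that $Z$ is bounded on $[0,T)$, which is automatic if $T<\infty$. Then $\bm\xi$ is bounded by \eqref{ebound} and \eqref{pibound}, and
\[
\dot\zeta_i=\Theta_i^{-1}\rho_i^{a+1}(G_iu_i+\omega_i)
\]
for a bounded signal $\omega_i$. Since $K_i\|\zeta_i\|^2=K_i-1$, whenever $s_i\sin K_i\le-1/2$ we have
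\[
\zeta_i^T\dot\zeta_i\le\Theta_i^{-1}\rho_i^{a+1}\big(C-c(K_i-1)\big).
\]
Hence there is an interval of values above $K_i(0)$ in which $K_i$ is decreasing. As $K_i$ cannot cross this interval, $K_i$ and $u_i$ are bounded.

The signals $\eta_i$ and $y_i$ are then bounded too. So are all filter states, because
\begin{equation}\label{gain}
|(\LP_bv)(t)|\le\max\Big\{|(\LP_bv)(0)|,\sup_{[0,t]}|v|\Big\}.
\end{equation}
If $T$ were finite, the graph of the solution would lie in a compact subset of the domain, contradicting maximality.
\end{proof}

\subsection{Recovering the Estimates of the Neighbors}

Every switching causes a short transient in the filters. The following notation absorbs these transients and all polynomial factors.

Let $\underline t$ be the largest $t_k$ not exceeding $t$. For $\epsilon\in(0,1]$, call $t$ \emph{$\epsilon$-settled} if $t-\underline t\ge\epsilon/\rho(t)$. Call a signal \emph{moderate} if it is bounded on $[0,\infty)$ by a constant times a power of $\rho$. Write $v=O_*(\rho^k)$ if $v$ is moderate and, for every $\epsilon\in(0,1]$, there is $C_\epsilon$ such that
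\[
|v(t)|\le C_\epsilon\rho(t)^{k+\epsilon}\quad\text{at all $\epsilon$-settled }t .
\]
The usual rules for sums and products hold, and a signal bounded by a polynomial in $t$ is $O_*(1)$. In this subsection, smoothness and derivatives refer to each switching interval separately.

\begin{lem}\label{lem:filter}
Let $b\ge2$ and $\Omega=\rho_i^b$.

(a) If $\chi$ is moderate, $\dot\chi=\Omega(v-\chi)$ on each switching interval, and $v=O_*(\rho^k)$, then $\chi=O_*(\rho^k)$. In particular, $\LP_bv$ and $\HP_bv$ are $O_*(\rho^k)$.

(b) If $v$ is moderate and $C^1$, and $\dot v=O_*(\rho^k)$, then $\HP_bv=O_*(\rho^{k-b})$.

(c) Let $v=A\cos\theta$, where $\theta$ is a positive constant times $\rho^\beta$ with $\beta>0$, $A$ is $C^1$, and $A,\dot A=O_*(\rho^k)$. Then
\[
\HP_bv=O_*(\rho^{k+\beta-b}),\qquad \LP_bv=O_*(\rho^{k+b-\beta}).
\]

(d) Let $v$ be $C^r$ and let $P$ be a nondecreasing polynomial on $[0,\infty)$. Suppose that $|v^{(m)}(t)|\le P(t)$ for $0\le m\le r$, and $|v^{(r)}(t)-v^{(r)}(s)|\le P(t)(t-s)^\vartheta$ for $\max\{\underline t,t-1\}\le s\le t$. Then $\HP_b^{r+1}v=O_*(\rho^{-b(r+\vartheta)})$.
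\end{lem}

\begin{proof}
(a) Let $t$ be $\epsilon$-settled and $t'=t-\epsilon/(2\rho(t))$. The interval $[t',t]$ lies in one switching interval, and $\mathrm e^{-\lambda}\le\rho(s)/\rho(t)\le1$ on it. Hence all its points are $(\epsilon\mathrm e^{-\lambda}/2)$-settled. We have
\begin{equation}\label{voc}
\chi(t)=\mathrm e^{-\int_{t'}^t\Omega}\chi(t')+\int_{t'}^t\Omega(s)\mathrm e^{-\int_s^t\Omega}v(s)\,ds .
\end{equation}
Since $b\ge2$, $\int_{t'}^t\Omega\ge c_\epsilon\rho(t)$ for some $c_\epsilon>0$. As $\chi$ is moderate, the first term decays faster than every power of $\rho$. The kernel in the second term has mass at most one, so this term is at most $C_\epsilon\rho(t)^{k+\epsilon}$ in modulus. The last assertion follows because $\LP_bv$ is moderate by \eqref{gain}.

(b) The signal $\chi=\HP_bv$ satisfies $\dot\chi=\Omega(\dot v/\Omega-\chi)$. Apply (a).

(c) The first estimate follows from (b). For the second, let $A_1=\Omega A/\dot\theta$. Both $A_1$ and $\dot A_1$ are $O_*(\rho^{k+b-\beta})$. The signal $\chi=\LP_bv-A_1\sin\theta$ satisfies
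\[
\dot\chi=\Omega\big(-(A_1+\dot A_1/\Omega)\sin\theta-\chi\big),
\]
and (a) applies.

(d) Let $D=\Omega^{-1}d/dt$ and $v_m=\HP_b^mv$. Then $(1+D)v_m=Dv_{m-1}$. By induction, $v_m$ is $C^r$ and $D^lv_m$ is moderate for $l\le r$. With $g=D^rv$ and $\chi=D^r\LP_bv$, we obtain
\begin{equation}\label{hp}
(1+D)^rv_{r+1}=D^rv_1=g-\chi,\qquad\dot\chi=\Omega(g-\chi).
\end{equation}
The signal $g$ equals $\Omega^{-r}$ times a fixed linear combination of $\dot v,\dots,v^{(r)}$. Thus, for $t$ and $t'$ as in (a) and $s\in[t',t]$,
\[
|g(s)-g(t)|\le CP(t)\Omega(t)^{-r}(t-s)^\vartheta .
\]
Apply \eqref{voc} to $\chi-g(t)$ with the input $g-g(t)$, keeping $t$ fixed. The kernel is at most $\Omega(t)\exp(-\mathrm e^{-\lambda b}\Omega(t)(t-s))$, so the integral is at most $CP(t)\Omega(t)^{-r-\vartheta}$ in modulus. Hence $g-\chi=O_*(\rho^{-b(r+\vartheta)})$.

Finally, the signals $\chi_l=(1+D)^lv_{r+1}$ are moderate and satisfy $\dot\chi_l=\Omega(\chi_{l+1}-\chi_l)$ for $l<r$. By \eqref{hp}, applying (a) for $l=r-1,\dots,0$ proves the claim.
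\end{proof}

We say that a nonnegative signal $\omega$ \emph{decays in the mean} if $\int_t^{t+1}\omega\le C\mathrm e^{-ct}$ for all $t\ge0$. Define the decoding error
\[
\Delta=\sum_{i}\sum_{j\ne i}\alpha_{ij}\|\hat{\bm z}_{ij}-\Pi_{R_i^2}(\bar{\bm z}_j)\| .
\]

\begin{lem}\label{lem:decode}
The signal $\Delta^2$ decays in the mean. Moreover, for all large $k$ and all $(j,i)\in\mathcal E_{\sigma(t_k)}$,
\begin{equation}\label{weight}
\int_{t_k}^{t_{k+1}}\alpha_{ij}(t)\,dt\ge\tau_0/2 .
\end{equation}
\end{lem}

\begin{proof}
Fix $i$, and write $\Psi=\Psi_i^{\sigma(t)}$ and $\bm p=\col(\bar z_{11},\dots,\bar z_{NN})$. By Lemma \ref{lem:exist}, $\bm p$ and its derivatives up to order $r+1$ are polynomially bounded. Taylor's formula at $\bm p$, together with Assumption \ref{as:sensor}, \eqref{ebound}, \eqref{pibound} and $2a\ge a+1$, gives
\begin{equation}\label{taylor}
\begin{split}
y_i={}&\big(\Psi(\bm p)+w_i\big)+\sum_{j}\sum_{q\in I_j}\sum_{m=-n}^nA_{qm}\cos\big(\rho_j^{b_{qm}}\big)\\
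&+O_*(\rho^{-a-1}).
\end{split}
\end{equation}
Here $A_{qm}=\rho_j^{-a}M_{jm}[\nabla\Psi(\bm p)]_q$ for $q\in I_j$, and both $A_{qm}$ and $\dot A_{qm}$ are $O_*(\rho^{-a})$. We call each term of the sum a tone, with exponent $b_{qm}$.

The filters are linear in the input and the initial state, so Lemma \ref{lem:filter} applies term by term. By part (d) and \eqref{const}, $\HP_B^{r+1}$ maps the first term of \eqref{taylor} to $O_*(\rho^{-a-1})$. By parts (a) and (c), the following statements hold up to errors $O_*(\rho^{-a-1})$, where $b=b_{qm}$.
\begin{itemize}
\item $\HP_B^{r+1}$ preserves every tone.
\item $\HP_{b-1}$ removes the tones with exponent at most $b-2$ and preserves the others.
\item $\LP_{b+1}$ removes the tones with exponent at least $b+2$ and preserves the others.
\end{itemize}
Therefore $v_{iqm}=A_{qm}\cos(\rho_j^{b})+O_*(\rho^{-a-1})$, and
\[
2v_{iqm}^2=A_{qm}^2+A_{qm}^2\cos(2\rho_j^b)+O_*(\rho^{-2a-1}).
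\]
Now apply $\LP_2$, using parts (b), (c) and (a) for the three terms. Since $b\ge3$, we get
\begin{equation}\label{energy}
E_{ijm}=\rho_j^{-2a}\Big\|\frac{\partial\Psi}{\partial x_j}(\bm p)\Big\|^2M_{jm}^2+O_*(\rho^{-2a-1}).
\end{equation}

For $m\ge1$, we have $M_{jm}^2-M_{j,-m}^2=4[\bar{\bm z}_j]_m$. The unknown sensor gain therefore cancels:
\[
\tfrac14(E_{ijm}-E_{ij,-m})-E_{ij0}[\bar{\bm z}_j]_m=O_*(\rho^{-2a-1}).
\]
If $\alpha_{ij}>0$, then $E_{ij0}>\underline E_i$. Dividing by $E_{ij0}$ and using that clipping is nonexpansive, we obtain $\Delta\le C\rho^{-1/4}$ at all $\frac14$-settled times. At all times, $\Delta\le C(1+t)^2$ because of the clipping. By the dwell time condition, the times in $[t,t+1]$ that are not $\frac14$-settled have measure at most $C/\rho(t)$. Hence $\Delta^2$ decays in the mean.

If $(j,i)\in\mathcal E_{\sigma(t)}$ and $t$ is $\frac14$-settled, then \eqref{energy} and Assumption \ref{as:sensor} give
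\[
E_{ij0}/\underline E_i\ge c(1+t)^{-4k_0}\rho^{1/2}-C\rho^{-1/4}.
\]
Thus $\alpha_{ij}(t)=1$ at all large times of this kind, which proves \eqref{weight}.
\end{proof}

\subsection{Convergence to the Nash Equilibrium}

Let $\hat{\bm x}=\col(z_{11},\dots,z_{NN})$. Fix a left endpoint $T$ of a connectivity interval, so large that \eqref{weight} holds for $t_k\ge T$ and that, for all $t\ge T$ and $i,l\in\mathcal V$,
\begin{equation}\label{inside}
\Pi_{R_i}(x_i^*)=x_i^*,\quad\Pi_{R_i}(z_{ii})=z_{ii},\quad\Pi_{R_i^2}(z_{ll})=z_{ll}.
\end{equation}
This is possible by \eqref{cube}, since $R_i\to\infty$ and $R_l-R_i$ is constant. The next lemma uses the standard contraction argument for time-varying consensus \cite{Moreau2004}.

\begin{lem}\label{lem:cons}
There is $c_0>0$ such that the solution of
\begin{equation}\label{Q}
\dot Q=-c_0Q+\|\dot{\hat{\bm x}}\|^2+\Delta^2,\qquad Q(T)=1,
\end{equation}
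satisfies $\|\bm z_i^k-\hat{\bm x}\|^2\le CQ$ for all $i$, $k$ and $t\ge T$.
\end{lem}

\begin{proof}
Fix $l$. Let $\varepsilon_{ik}=\|z_{il}^k-z_{ll}\|$ and $\omega=\|\dot{\hat{\bm x}}\|+\Delta$. Then $\varepsilon_{l0}=0$. By \eqref{inside}, $\|\Pi_{R_i^2}(\bar z_{jl})-z_{ll}\|\le\varepsilon_{j,r+1}$. Hence \eqref{est2} and \eqref{chain} give
\begin{align*}
\dot\varepsilon_{i0}&\le\sum_{j\ne i}\alpha_{ij}(\varepsilon_{j,r+1}-\varepsilon_{i0})+\omega,&& i\ne l,\\
\dot\varepsilon_{ik}&\le\varepsilon_{i,k-1}-\varepsilon_{ik}+\omega,&& k\ge1 .
\end{align*}
The associated homogeneous system is a consensus system on the nodes $(i,k)$, with the root $(l,0)$ held at zero. Its transition matrix is nonnegative. On each connectivity interval after $T$, Assumption \ref{as:graph} and \eqref{weight} show that every node is reachable from the root through links whose weights have integral at least $\tau_0/2$.

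Start the homogeneous system at any time $s\ge T$ with all non-root values equal to one, and let $\psi$ be one minus its solution. Then $0\le\psi\le1$, and $\psi=1$ at the root. At any other node $u$, we have $\dot\psi_u\ge\alpha\psi_v-N\psi_u$ for each link from $v$ to $u$ with weight $\alpha$.

Suppose that, at the start of a connectivity interval, $\psi\ge\delta>0$ on a proper subset $S$ of the nodes that contains the root. Then $\psi\ge\delta\mathrm e^{-N\nu}$ on $S$ throughout the interval. One of the links above leaves $S$, so some node outside $S$ ends the interval with $\psi\ge\delta\mathrm e^{-2N\nu}\tau_0/2$. After $N(r+2)$ such intervals, $\psi$ has a positive lower bound at all nodes, independent of $s$.

The row sums of the transition matrix from $s$ to $t$ are therefore at most $C\mathrm e^{-c_0(t-s)}$, with $c_0>0$ independent of $l$. By comparison,
\[
\varepsilon_{ik}(t)\le C\mathrm e^{-c_0(t-T)}+C\int_T^t\mathrm e^{-c_0(t-s)}\omega(s)\,ds .
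\]
Squaring and using the Cauchy--Schwarz inequality gives $\varepsilon_{ik}^2\le CQ$. It remains to sum over $l$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:mono} to \ref{as:noise} hold and let $\lambda>0$. For every initial condition with $\rho_i(0)\ge1$, $\kappa_i(0)\ge1$ and $\eta_i(0)\ge0$, the system \eqref{plant}, \eqref{sensor} under the control law \eqref{est}--\eqref{dec} has a unique solution on $[0,\infty)$. The inputs are continuous and bounded, and all states other than the clocks are bounded. Moreover, there are $C,c>0$, which may depend on the solution, such that, for all $i\in\mathcal V$ and $t\ge0$,
\begin{equation}\label{rate}
\|x_i-x_i^*\|+\sum_{m=1}^{r_i-1}\|x_i^{(m)}\|+\|\bm z_i-\bm x^*\|\le C\mathrm e^{-ct}.
\end{equation}
\end{thm}

\begin{proof}
Existence and uniqueness are given by Lemma \ref{lem:exist}. Let $\mathcal U=\{i:\kappa_i(t)\to\infty\}$, $\bar\kappa=\max_i\kappa_i$ and $\tilde{\bm x}=\hat{\bm x}-\bm x^*$. We first derive a decay estimate that holds whatever $\mathcal U$ is, and then show that $\mathcal U$ is empty.

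\emph{Step 1: If $i\notin\mathcal U$, then $\|\varphi_i\|^2$ decays in the mean.}
Let $\kappa_\infty=\lim_{t\to\infty}\kappa_i(t)$ and $\chi=\rho_i^{1/\kappa_\infty^2}\eta_i$. By \eqref{est4}, $\min\{1,\chi\}$ is integrable on $[0,\infty)$. By \eqref{est3}, $\dot\chi\ge-\chi$, so $\chi(t)\ge1$ implies $\int_t^{t+1}\min\{1,\chi\}\ge\mathrm e^{-1}$. Thus $\chi<1$ eventually, and $\eta_i$ decays exponentially. The claim follows from $\int_t^{t+1}\|\varphi_i\|^2\le\mathrm e\,\eta_i(t+1)$.

\emph{Step 2: A decay estimate.}
For $t\ge T$, Assumption \ref{as:lip} and Lemma \ref{lem:cons} give
\begin{equation}\label{phi}
\begin{split}
\|\varphi_i-\nabla_if_i(\hat{\bm x})\|&\le C\sqrt Q,\\
\|\varphi_i\|^2&\le C(\|\tilde{\bm x}\|^2+Q).
\end{split}
\end{equation}
By \eqref{est1} and \eqref{inside}, $\|\dot z_{ii}\|\le\|\varphi_i\|/\kappa_i$. The variational inequality of the projection, tested at $x_i^*$, reads
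\[
(\dot z_{ii}+\varphi_i/\kappa_i)^T(\tilde x_i+\dot z_{ii})\le0 .
\]
It implies $\kappa_i\tilde x_i^T\dot z_{ii}\le-\tilde x_i^T\varphi_i+\|\varphi_i\|^2/(4\kappa_i)$. Consider
\[
V=\frac12\sum_{i=1}^N\kappa_i\|\tilde x_i\|^2+\Lambda Q,\qquad\Lambda>0 .
\]
Using Assumption \ref{as:mono}, \eqref{Q}, \eqref{phi} and $\kappa_i\ge1$, we obtain
\begin{equation}\label{Vdot}
\begin{split}
\dot V\le{}&-\mu\|\tilde{\bm x}\|^2+C\|\tilde{\bm x}\|\sqrt Q-\Lambda c_0Q+\Lambda\Delta^2\\
&+\sum_{i=1}^N\Big(\frac{\dot\kappa_i}2\|\tilde x_i\|^2+\frac{\Lambda+1}{\kappa_i}\|\varphi_i\|^2\Big),
\end{split}
\end{equation}
where $C$ does not depend on $\Lambda$. Fix $\Lambda$ so large that the first three terms add up to at most $-\frac\mu2(\|\tilde{\bm x}\|^2+Q)$.

For $i\in\mathcal U$, the $i$th summand is at most $C(\|\tilde{\bm x}\|^2+Q)/\kappa_i$, by \eqref{phi} and $\dot\kappa_i\le1/\kappa_i$. These summands eventually total at most $\frac\mu4(\|\tilde{\bm x}\|^2+Q)$. For $i\notin\mathcal U$, the summand is at most $\dot\kappa_iV+(\Lambda+1)\|\varphi_i\|^2$. Also, $V\le C\bar\kappa(\|\tilde{\bm x}\|^2+Q)$. Hence there are $T_1\ge T$ and $c_1>0$ such that
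\[
\dot V\le\Big(-\frac{c_1}{\bar\kappa}+\sum_{i\notin\mathcal U}\dot\kappa_i\Big)V+\omega,\qquad t\ge T_1,
\]
where $\omega=\Lambda\Delta^2+(\Lambda+1)\sum_{i\notin\mathcal U}\|\varphi_i\|^2$.

The sum of the $\dot\kappa_i$ over $i\notin\mathcal U$ is integrable, and $\omega$ decays in the mean by Lemma \ref{lem:decode} and Step 1. Decrease $c_1$ so that $c_1\le1/2$ and $\int_0^\infty\mathrm e^{c_1s}\omega(s)\,ds<\infty$. Since $\bar\kappa\ge1$ is nondecreasing,
\begin{equation}\label{Vbound}
\begin{split}
V(t)&\le C\mathrm e^{-c_1t/\bar\kappa(t)}\Big(1+\int_{T_1}^t\mathrm e^{c_1s}\omega(s)\,ds\Big)\\
&\le C\mathrm e^{-c_1t/\bar\kappa(t)} .
\end{split}
\end{equation}
By \eqref{phi}, $\|\varphi_i(s)\|^2\le C\mathrm e^{-c_1s/\bar\kappa(t)}$ for $T_1\le s\le t$. Integrating \eqref{est3} gives $\eta_i(t)\le C\mathrm e^{-c_1t/\bar\kappa(t)}$ for every $i$.

\emph{Step 3: $\mathcal U$ is empty.}
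Suppose that $\bar\kappa\to\infty$. At almost every $t$, $\dot{\bar\kappa}=\dot\kappa_i$ for some $i$ with $\kappa_i=\bar\kappa$. By \eqref{est4} and \eqref{kgrow}, for large $t$,
\[
\dot{\bar\kappa}\le C\exp\Big(\frac{\lambda t}{\bar\kappa^2}-\frac{c_1t}{\bar\kappa}\Big)
\le C\exp\Big(-\frac{c_1t}{2\bar\kappa}\Big)\le C\mathrm e^{-c\sqrt t}.
\]
The last function is integrable, which is a contradiction.

\emph{Step 4: Conclusion.}
Since $\bar\kappa$ is bounded, \eqref{Vbound} and Lemma \ref{lem:cons} show that every $\bm z_i^k$ tends to $\bm x^*$ exponentially. By \eqref{chain}, the derivatives of $\bar z_{ii}$ of orders $1,\dots,r$ tend to zero exponentially. As $x_i=\bar z_{ii}+\pi_i+e_i$, the bounds \eqref{ebound} and \eqref{pibound} give \eqref{rate}.

In particular, $Z$ is bounded, so the inputs are bounded by Lemma \ref{lem:exist}. They are continuous by \eqref{track}. The signals $\eta_i$ and $y_i$ are bounded, and so are the filter states by \eqref{gain}.
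\end{proof}

\begin{rem}
Player $i$ needs its index, its order, the map $\nabla_if_i$, and the common data $n_1,\dots,n_N$, $r$, $\vartheta$, $\lambda$ and $b_{qm}$. It does not need $\mu$, the Lipschitz constant of $F$, $\tau_0$ or $\nu$. By Remark \ref{rem:special}, Theorem \ref{thm:main} covers every instance of \cite[Theorem 4]{Huang24}. It is a solvability result for ideal continuous-time devices. The frequencies and gains grow without bound, and limited bandwidth, rough noise and unequal clock rates are not covered.
\end{rem}

\subsection{Limits of Control without Messages}

By a \emph{message-free control law} we mean any family of causal rules in which the rule of player $i$ produces $u_i$ from $\xi_i$ and $y_i$, and depends on the game only through $f_i$. The rules may be time-varying, discontinuous or infinite-dimensional. Such a law \emph{succeeds} on an instance if the closed-loop system has a solution on $[0,\infty)$, and every such solution has bounded $\xi_i$ and $u_i$ and satisfies $\bm x(t)\to\bm x^*$.

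Theorem \ref{thm:main} allows any H\"older exponent $\vartheta>0$. The next result shows that $r$ bounded derivatives alone are not enough, even when the plants, the graph and the sensors are known.

\begin{thm}\label{thm:noise}
Let $N\ge2$ and $r\ge1$. Consider scalar players $x_i^{(r)}=u_i$ on the complete graph, with $y_i=\sum_{j\ne i}x_j+w_i$. No message-free control law succeeds for all games satisfying Assumptions \ref{as:mono} and \ref{as:lip} and all $w_1,\dots,w_N\in W^{r,\infty}$.
\end{thm}

\begin{proof}
For $\beta\in\{0,1\}$, let $f_1=\frac12(x_1-\beta)^2$, $f_2=\frac12(x_2-x_1)^2$, and $f_i=\frac12x_i^2$ for $i\ge3$. Both games satisfy the two assumptions, with $\mu=1/2$. The Nash equilibrium is $(\beta,\beta,0,\dots,0)$.

Suppose that a law as in the statement exists. Let $\bm x^\beta$ be a closed-loop solution for game $\beta$ with zero noise. Its states and inputs are bounded, so every $x_i^\beta$ lies in $W^{r,\infty}$. The noises
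\[
w_1=\sum_{j\ne1}(x_j^1-x_j^0),\qquad w_i=x_1^0-x_1^1,\quad i\ne1,
\]
are therefore admissible.

With these noises, consider the actions $(x_1^1,x_2^0,\dots,x_N^0)$. Player $1$ has the same measurements as in $\bm x^1$. Every other player has the same measurements as in $\bm x^0$, and its cost does not depend on $\beta$. Hence these actions form a closed-loop solution for game $1$. They converge to $(1,0,\dots,0)$, which is not its Nash equilibrium.
\end{proof}

Finally, continuous time-invariant laws with bounded solutions fail even in the absence of noise and disturbances.

\begin{prop}\label{prop:ti}
Consider four scalar players $\dot x_i=u_i$ on the directed ring $y_1=x_4$, $y_2=x_1$, $y_3=x_2$, $y_4=x_3$. There is no finite-dimensional message-free control law
\[
u_i=U_i(\chi_i,x_i,y_i),\qquad\dot\chi_i=X_i(\chi_i,x_i,y_i),
\]
with continuous $U_i$ and $X_i$, under which all solutions are bounded and satisfy $\bm x(t)\to\bm x^*$ for all initial conditions and all games satisfying Assumptions \ref{as:mono} and \ref{as:lip}.
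\end{prop}

\begin{proof}
For $\beta\in\{0,1\}$, let $f_1=\frac12(x_1-\beta)^2$, $f_2=\frac12x_2^2$, $f_3=\frac12(x_3-x_1)^2$ and $f_4=\frac12x_4^2$. The Nash equilibrium is $(\beta,0,\beta,0)$.

Suppose that such a law exists, and take a solution for game $\beta$. It is bounded and has a bounded derivative. By the Arzel\`a--Ascoli theorem, its translates along some sequence of times tending to infinity converge locally uniformly. The limit is a solution with $\bm x\equiv(\beta,0,\beta,0)$.

Take the states of players $1$ and $2$ from the limit for $\beta=1$, and those of players $3$ and $4$ from the limit for $\beta=0$. Every player keeps its measurement. The result is a solution for game $1$ with $\bm x\equiv(1,0,0,0)\ne\bm x^*$, a contradiction.
\end{proof}

\end{document}
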